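# Homology from geodesic complexes by two linear homotopies

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm Topodata of Dey and Li estimates the Betti numbers of a compact smooth manifold $M\subset\mathbb R^d$ from an $\varepsilon$-sample, using two geodesic complexes on a subsample. We give a short proof of its correctness from two explicit maps and two linear homotopies. The only geometric input is the tangent ball property of the reach. Let $\varepsilon_i$ be the geodesic covering radius of the subsample, and assume that it is at most $1/24$ of the reach, a weaker upper bound than the original one. The original theorem also asks that $\varepsilon_i\ge\frac{14}{9}\varepsilon$. It is false with this constant, and with every constant below $\frac53$. We prove it for the unchanged algorithm when $\varepsilon_i\ge\frac{17}{10}\varepsilon$. We also prove it on the whole original range when a multiplier $5$ in the algorithm is raised to $6$.

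## 1 Introduction

A finite sample of a manifold $M\subset\mathbb R^d$ has no interesting topology until a complex is built on it. Rips complexes are convenient for this purpose in high dimensions, since pairwise distances determine them. Chazal and Oudot [5] showed that, for a dense sample and suitable scales, the homology that survives from one Rips complex to a larger one is that of $M$. Dey and Li [6] measure distances along a neighborhood graph instead, and call the smaller complexes that result *geodesic complexes*. Their main theorem [6, Theorem 4.1] says that their algorithm Topodata, which chooses its scales from the data, returns the Betti numbers of $M$ over an explicit range of subsamples.

Their proof goes through the intrinsic geometry of $M$. It shows that small geodesic balls form a good cover, applies the Nerve Theorem, compares graph distances with geodesic distances in both directions using [3, 13], and interleaves two geodesic complexes with three Čech complexes. Later work has provided other routes to results of this kind. Fasy et al. [7] interleave with the Rips complex of the whole space and apply Hausmann's theorem. Attali et al. [2] and Kim et al. [10] recover the homotopy type from one Euclidean Rips complex. Komendarczyk, Majhi and Tran [12] and Komendarczyk [11] do so for graph distances, using centers of finite sets and barycentric subdivision. These results cover more spaces or give stronger conclusions than Topodata needs, and we use none of them.

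We compare the complexes directly with $M$. Nearest point projection maps the larger complex to $M$, and a partition of unity maps $M$ to the smaller one. Linear interpolation supplies the two homotopies. The only thing to check is that the second interpolation stays in the larger complex. This holds because the vertices involved are at most three edges apart in the graph.

The closest precedent is the work of Adams and Mirth [1] on metric thickenings of a set of positive reach. The projection map and the use of a linear homotopy are taken from there. Their vertex set is all of $M$, so their reverse map is an inclusion. We replace it by the classical map to a nerve [9, Section 4.G], which plays the same role in [11, Theorem 5.5]. What we add is the three-edge bound, Lemma 3.1, which makes this scheme work for graph distances on a finite sample.

One constant in [6, Theorem 4.1] is wrong, so the statement cannot be proved exactly as printed. It allows $\frac{14}{9}\varepsilon\le\varepsilon_i\le\frac{81}{2000}\min\{\rho_c,\rho\}$. Here $\varepsilon$ is the density of the data, $\varepsilon_i$ is the covering radius of the subsample, $\rho_c$ is the convexity radius and $\rho$ is the reach. The proof there uses $\frac9{10}(\varepsilon_i-\varepsilon)\ge\frac45\varepsilon_i$, which requires $\varepsilon_i\ge9\varepsilon$. We prove the theorem for $\frac{17}{10}\varepsilon\le\varepsilon_i\le\rho/24$, and show that it fails for every lower constant below $\frac53$. The same proof covers the entire printed range if the multiplier $5$ in the algorithm is changed to $6$.

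Section 2 collects what we need about projection. Section 3 computes the persistent homology of a pair of geodesic complexes. Section 4 applies this to the algorithm and gives the counterexample, and section 5 discusses the scope of the argument.

## 2 Projections

Let $M\subset\mathbb R^d$ be a compact smooth manifold without boundary. We write $|x-y|$ for Euclidean distance, $d(x,A)$ for Euclidean distance to a set, and $B(x,r)$ for the open Euclidean ball. The geodesic distance $d_M(x,y)$ is the infimum of the lengths of paths in $M$ from $x$ to $y$, so $|x-y|\le d_M(x,y)$. Homology is taken over a field.

### 2.1 Reach

The *reach* $\rho>0$ of $M$ is the largest number such that every $y$ with $d(y,M)<\rho$ has a unique nearest point $\pi(y)\in M$. We quote the following standard facts from Federer [8, Theorem 4.8(7),(8)].

**Proposition 2.1** *Let $y,z\in\mathbb R^d$ be at distance at most $s<\rho$ from $M$, and let $p\in M$. Then*

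$$\langle y-\pi(y),\,p-\pi(y)\rangle\le\frac{d(y,M)}{2\rho}\,|p-\pi(y)|^2,\tag{1}$$

$$|\pi(y)-\pi(z)|\le\frac{\rho}{\rho-s}\,|y-z|.\tag{2}$$

Inequality (1) says that an open ball of radius $\rho$ tangent to $M$ contains no point of $M$. Adding its instances for $(y,p)=(y,\pi(z))$ and $(z,\pi(y))$ and applying Cauchy–Schwarz gives (2). In particular, $\pi$ is continuous.

### 2.2 Convex hulls

Small simplices with vertices on $M$ stay close to $M$. Estimates of this type are well known, for example as bounds on convexity defects in [2]. We prove the case that we need.

**Lemma 2.1** *Let $0<r\le\rho/4$. Let $\sigma\subset M$ be a finite set of diameter at most $r$, or a pair of points at distance at most $\frac85r$. Then $d(y,M)\le r/10$ for every $y$ in the convex hull of $\sigma$.*

*Proof.* Rescale so that $r=1$ and $\rho\ge4$. Write $y$ as a convex combination $\sum_j\lambda_jp_j$ of the points of $\sigma$. Put $t=d(y,M)$ and $V=\sum_j\lambda_j|p_j-y|^2$. Expanding squares gives

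$$\sum_j\lambda_j|p_j-x|^2=V+|y-x|^2\qquad\text{for all }x\in\mathbb R^d.\tag{3}$$

Taking $x=p_l$ and averaging with weights $\lambda_l$ gives $2V=\sum_{j,l}\lambda_j\lambda_l|p_j-p_l|^2$. Thus $V\le\frac12$ in the first case, and $V\le\frac14(\frac85)^2=\frac{16}{25}$ in the second.

Since $t^2\le V<1$, the point $\pi(y)$ is defined. Average (1) over $p=p_j$ with weights $\lambda_j$, and use (3) with $x=\pi(y)$. The result is $t^2\le t(V+t^2)/8$. If $t>0$, then $8t\le V+t^2\le V+t$, so $t\le V/7<\frac1{10}$. ∎

## 3 Geodesic complex

For a finite set $L\subset M$ and $r>0$, let $G^r(L)$ be the graph on $L$ that has an edge of length $|p-q|$ whenever $|p-q|\le r$. Let $d_G$ be its shortest path distance.

**Definition 1** ([6]) The *geodesic complex* $\mathcal G^\alpha_r(L)$ has as simplices the nonempty subsets of $L$ of $d_G$-diameter at most $\alpha$.

We have $|p-q|\le d_G(p,q)$, with equality when $|p-q|\le r$. So every simplex of $\mathcal G^\alpha_r(L)$ has Euclidean diameter at most $\alpha$, and the simplices of $\mathcal G^r_r(L)$ are exactly the sets of Euclidean diameter at most $r$.

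The usual upper bound on $d_G$ cuts a geodesic into short pieces and moves the cut points to the sample; see [3] and [11, Proposition 3.5]. That bound blows up as the covering radius of $L$ approaches $r/2$. A connectedness argument avoids this loss.

**Lemma 3.1** *Let $0<r\le\rho/4$, and suppose that the balls $B(w,r/2)$, $w\in L$, cover $M$. If $p,q\in L$ and $|p-q|\le\frac85r$, then $d_G(p,q)\le3r$.*

*Proof.* By Lemma 2.1, the path $\gamma=\pi([p,q])$ from $p$ to $q$ in $M$ is defined and stays within $r/10$ of the segment $[p,q]$.

Suppose that $w\in L$ and $B(w,r/2)$ meets $\gamma$. The point $z\in[p,q]$ nearest to $w$ satisfies $|w-z|\le\frac35r$, and $z$ is within $\frac45r$ of an endpoint. Either $z$ is that endpoint, or $w-z$ is perpendicular to the segment. Since $(\frac35)^2+(\frac45)^2=1$, the point $w$ is within $r$ of $p$ or of $q$.

Let $U_p$ be the union of the balls $B(w,r/2)$ with $w\in L$ and $|w-p|\le r$, and define $U_q$ likewise. These two open sets cover the connected set $\gamma$, and both meet it, so they intersect. Hence there are $w,w'\in L$ with $|p-w|\le r$, $|w-w'|<r$ and $|w'-q|\le r$. ∎

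**Lemma 3.2** *Let $0<r\le\rho/4$ and $3r\le\alpha<\rho$, and suppose that the balls $B(w,r/2)$, $w\in L$, cover $M$. Let $\iota:\mathcal G^r_r(L)\to\mathcal G^\alpha_r(L)$ be the inclusion. Then, for every $k$, the image of the induced map $\iota_*$ on $H_k$ is isomorphic to $H_k(M)$.*

*Proof.* Write $K=\mathcal G^r_r(L)$ and $K'=\mathcal G^\alpha_r(L)$. Regard a point of either complex as a probability vector $\lambda\in\mathbb R^L$ whose support is a simplex, and put $b(\lambda)=\sum_p\lambda_p\,p\in\mathbb R^d$. Define $f:K'\to M$ and $g:M\to K$ by

$$f(\lambda)=\pi(b(\lambda)),\qquad g(x)_p=\frac{\max\{0,\ r/2-|x-p|\}}{\sum_{w\in L}\max\{0,\ r/2-|x-w|\}}.$$

The map $f$ is defined because $b(\lambda)$ is within $\alpha<\rho$ of each vertex in the support of $\lambda$. The denominator of $g$ is positive by the covering assumption. The support of $g(x)$ lies in $B(x,r/2)$, so it is a simplex of $K$. Both maps are continuous.

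The point $b(g(x))$ also lies in $B(x,r/2)$. Hence

$$\pi\big((1-s)\,x+s\,b(g(x))\big),\qquad 0\le s\le1,$$

is a homotopy from $\mathrm{id}_M$ to $f\iota g$.

Next let $\lambda\in K$, $y=b(\lambda)$ and $x=\pi(y)$. For $p$ in the support of $\lambda$ and $q$ in the support of $g(x)$, Lemma 2.1 gives

$$|p-q|\le|p-y|+|y-x|+|x-q|\le r+\frac r{10}+\frac r2=\frac85r.$$

By Lemma 3.1, $d_G(p,q)\le3r\le\alpha$. Each support is a simplex of $K$, so their union is a simplex of $K'$. Hence

$$(1-s)\,\lambda+s\,g(f(\lambda)),\qquad 0\le s\le1,$$

is a homotopy in $K'$ from $\iota$ to $\iota gf\iota$.

In homology, $f_*\iota_*g_*=\mathrm{id}$ and $\iota_*g_*f_*\iota_*=\iota_*$. These identities say that $\iota_*g_*:H_k(M)\to\operatorname{image}\iota_*$ and the restriction of $f_*$ to $\operatorname{image}\iota_*$ are inverse to each other. ∎

## 4 Algorithm

It remains to check that the scales chosen by Topodata satisfy the hypotheses of Lemma 3.2.

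**Definition 2** A finite set $P\subset M$ is an *$\varepsilon$-sample* if $\max_{x\in M}d_M(x,P)\le\varepsilon$. It is a *tight* $\varepsilon$-sample if equality holds.

For a nonempty subsample $L\subseteq P$, the algorithm takes its scale from the computable number $\delta=\max_{q\in P}d(q,L)$. The next lemma is a sharper form of [6, Lemma 4.1], proved here from (2).

**Lemma 4.1** *Let $P$ be an $\varepsilon$-sample and $L\subseteq P$ a tight $\varepsilon_i$-sample with $\varepsilon_i\le\rho/24$. Then $d(x,L)\le\varepsilon+\delta$ for all $x\in M$, and $\delta\le\varepsilon_i\le\varepsilon+\frac{48}{47}\delta$.*

*Proof.* Euclidean distance is at most geodesic distance, so $\delta\le\varepsilon_i$. Given $x\in M$, choose $q\in P$ with $d_M(x,q)\le\varepsilon$, and then $p\in L$ with $|q-p|\le\delta$. Then $|x-p|\le\varepsilon+\delta$. The segment $[q,p]$ lies within $\delta/2\le\rho/48$ of $M$, so by (2) its projection has length at most $\frac{48}{47}\delta$. Thus $d_M(x,L)\le\varepsilon+\frac{48}{47}\delta$. Now maximize over $x$. ∎

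We state the algorithm with a multiplier $c$. The algorithm of [6] is the case $c=5$.

> **Topodata**$_c(P,k)$
>
> 1. Start with $L=\emptyset$.
> 2. Repeat until $L=P$:
>    - (a) add to $L$ a point of $P$ farthest from $L$ in Euclidean distance, the first point being arbitrary;
>    - (b) set $\delta=\max_{q\in P}d(q,L)$, $r=c\delta$ and $\alpha=\frac{200}{9}\delta$;
>    - (c) build $G^r(L)$;
>    - (d) report the rank of $H_k(\mathcal G^r_r(L))\to H_k(\mathcal G^\alpha_r(L))$.

As in [6, Lemma 4.1], on which the original theorem rests, $\varepsilon_i$ denotes the tight sampling parameter of $L$. Without tightness, a lower bound on $\varepsilon_i$ would say nothing about $L$.

**Theorem 4.1** *Let $\varepsilon>0$, and let $P$ be an $\varepsilon$-sample of a compact smooth manifold $M\subset\mathbb R^d$ without boundary and with reach $\rho$. Topodata$_c(P,k)$ reports the rank of $H_k(M)$ at every iteration at which $L$ is a tight $\varepsilon_i$-sample and either*

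*(a) $c=5$ and $\frac{17}{10}\varepsilon\le\varepsilon_i\le\rho/24$, or*

*(b) $c=6$ and $\frac{14}{9}\varepsilon\le\varepsilon_i\le\rho/24$.*

*Proof.* By Lemma 4.1, $0<\varepsilon_i-\varepsilon\le\frac{48}{47}\delta$. In case (a) this gives $\varepsilon\le\frac{10}{7}\cdot\frac{48}{47}\delta<\frac32\delta$. In case (b) it gives $\varepsilon\le\frac95\cdot\frac{48}{47}\delta<2\delta$. In both cases $\varepsilon+\delta<r/2$, so the balls $B(w,r/2)$, $w\in L$, cover $M$. Since $\delta\le\rho/24$, we also have

$$r\le6\delta\le\frac\rho4,\qquad 3r\le18\delta\le\alpha\le\frac{200}{216}\rho<\rho.$$

Apply Lemma 3.2. ∎

Since $\frac{81}{2000}<\frac1{24}$, the upper bound assumed in [6] implies ours. The next example, which is not needed for the proof, shows that either the lower bound or the algorithm had to change.

**Proposition 4.1** *For every $\theta\in[\frac{14}{9},\frac53)$ there are a circle $M$ and a tight $\varepsilon$-sample $P$ with the following property. For every first point and every way of breaking ties, Topodata$_5(P,1)$ reports $0$ at an iteration at which $L$ is a tight $\varepsilon_i$-sample with $\varepsilon_i=\theta\varepsilon\le\frac{81}{2000}\min\{\rho_c,\rho\}$.*

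*Proof.* Put $a=9(\theta-1)\in[5,6)$ and $T=18+a$. Let $M$ be a round circle of length $NT$, with $N$ odd. Its radius $R$ equals $\rho$, and its convexity radius is a quarter of its length, which exceeds $R$. Since $18+2a>5a$, we can take $N$ so large that an arc of length $18+2a$ has a chord longer than $5a$, and $9+a\le\frac{81}{2000}R$. For $\theta=\frac{14}9$, the choice $N=101$ works.

Let $P$ consist of $N$ pairs, the $j$th having a *left* point at arc position $jT$ and a *right* point at $jT+a$. The gaps between pairs have length $18$, so $P$ is a tight $9$-sample.

By symmetry, assume that the first point chosen is the left point $0$. As $N$ is odd, its antipode is at arc distance $9-a/2$ from a right point and at least $9+a/2$ from every left point. So the second point chosen is a right point. At any stage, the points of an untouched pair are at arc distance at least $18$ from $L$, and all other points of $P$ are within $a$ of $L$. After $N$ iterations, therefore, $L$ has exactly one point from each pair, and $\delta<a$.

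The gaps of this $L$ have lengths in $\{18,\ 18+a,\ 18+2a\}$. Since $L$ has points of both kinds, some left point is followed by a right point, and the largest value occurs. Thus $\varepsilon_i=9+a=9\theta$.

Every edge of $\mathcal G^{5\delta}_{5\delta}(L)$ has Euclidean length less than $5a$. So no edge joins the ends of a largest gap. No edge joins nonconsecutive points either, since their arc distance is at least $36>18+2a$. The complex is therefore a disjoint union of paths. Its first homology vanishes, whereas $H_1(M)$ has rank $1$. ∎

## 5 Discussions

**Ingredients:** Theorem 4.1 rests on inequality (1), the connectedness of an interval and the homotopy invariance of homology. It needs no Nerve Theorem, Hausmann-type theorem, subdivision or intermediate complex, and no set has to be shown contractible. Geodesic distance enters the proof only in Lemma 4.1, because the hypotheses are phrased in terms of it. This is why the convexity radius drops out.

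**Constants:** For the unchanged algorithm, the best lower constant lies between $\frac53$ and $\frac{17}{10}$. We have not determined it exactly. Proposition 4.1 remains valid if shortest paths may pass through all of $P$, since it uses only that edges of the smaller complex have Euclidean length at most $5\delta$.

**Extensions:** Proposition 2.1 holds for every compact set of positive reach, and we used smoothness only to know that $\rho>0$. Lemma 3.2 and Theorem 4.1 therefore hold for all such sets, with suprema in Definition 2. These include compact smooth manifolds with boundary, an extension suggested in [6]. Lemma 3.2 also holds with any coefficient group. We have not treated noisy samples or scales $\alpha\ge\rho$, and the argument does not show that either complex alone has the homotopy type of $M$.

## References

[1] H. Adams and J. Mirth. Metric thickenings of Euclidean submanifolds. arXiv:1709.02492.

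[2] D. Attali, A. Lieutier and D. Salinas. Vietoris–Rips complexes also provide topologically correct reconstructions of sampled shapes. *Comput. Geom.* 46 (2013), 448–465.

[3] M. Bernstein, V. de Silva, J. Langford and J. Tenenbaum. Graph approximations to geodesics on embedded manifolds. Technical report, Stanford University, 2000.

[4] J.-D. Boissonnat, F. Chazal and M. Yvinec. *Geometric and Topological Inference.* Cambridge University Press, 2018. (General background on reach and sampling.)

[5] F. Chazal and S. Oudot. Towards persistence-based reconstruction in Euclidean spaces. *Proc. 24th Sympos. Comput. Geom.*, 2008. arXiv:0712.2638.

[6] T. K. Dey and K. Li. Topology from data via geodesic complexes. Technical report, The Ohio State University, 2009.

[7] B. T. Fasy, R. Komendarczyk, S. Majhi and C. Wenk. On the reconstruction of geodesic subspaces of $\mathbb R^N$. arXiv:1810.10144.

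[8] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93 (1959), 418–491.

[9] A. Hatcher. *Algebraic Topology.* Cambridge University Press, 2002.

[10] J. Kim, J. Shin, F. Chazal, A. Rinaldo and L. Wasserman. Homotopy reconstruction via the Čech complex and the Vietoris–Rips complex. arXiv:1903.06955.

[11] R. Komendarczyk. Homotopy stability and Vietoris–Rips reconstruction for spaces with centers. arXiv:2612.46767.

[12] R. Komendarczyk, S. Majhi and W. Tran. Topological stability and Latschev-type reconstruction theorems for spaces of curvature bounded above. arXiv:2406.04259.

[13] P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39 (2008), 419–441.
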